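# Cycle Queries with Negation: Linear Preprocessing from Unions and Self-Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed cycle is a full conjunctive query whose binary atoms form a cycle and are each positive or negated. Frisk and Koutris showed that a signed cycle with a negated atom can be enumerated with constant delay after $O(|I|^{3/2})$ preprocessing. We prove that the union of *any two* different signed cycles over the same relations needs only $O(|I|)$ preprocessing. Consequently, a directed cycle over a single relation needs only linear preprocessing whenever it contains both signs, although it is not signed-acyclic. The algorithm is deterministic, applies to every fixed cycle length, and uses lookup tables and memory that grows with the output.

Unless triangles in $n$-vertex graphs can be detected in $O(n^2)$ time, these are the only linear cases in the two families. For one signed cycle with a negated atom and distinct relations, the exponent $3/2$ is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture. Unconditionally, factorized representations of the single-relation cycles need size $\Omega(|I|^{3/2}/\log^3|I|)$ in the worst case.

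## 1 Introduction

Many graph patterns require some edges to be present and others to be absent. A familiar example is the open triangle, a path of two edges whose ends are not joined. Such patterns are conjunctive queries with negation ($\mathtt{CQ}^\neg$).

This paper concerns the patterns whose atoms form a cycle. For $k\ge 3$ and a *sign word* $s\in\{+,-\}^k$, the *signed cycle* $C_s$ is

$$
C_s(x_1,\dots,x_k)\;\leftarrow\;\bigwedge_{i=1}^k X_i(x_i)\;\wedge\;\bigwedge_{i:\,s_i=+}R_i(x_i,x_{i+1})\;\wedge\;\bigwedge_{i:\,s_i=-}\neg R_i(x_i,x_{i+1}),
$$

where $x_{k+1}=x_1$. Given an instance $I$, we want to output the answers with constant delay after as little preprocessing as possible.

Linear preprocessing is known for full queries that are *signed-acyclic*, meaning that the positive atoms together with any subset of the negated atoms form an acyclic hypergraph [4, 22]. For self-join-free queries, this condition is also necessary under hardness hypotheses [22]. No signed cycle satisfies it.

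Frisk and Koutris [11] obtain constant delay for every full $\mathtt{CQ}^\neg$ after $O(|I|^{\mathsf{sfhow}})$ preprocessing, where $\mathsf{sfhow}$ is the fractional signed hyperorder width of Capelli et al. [7]. For signed cycles with $k\ge4$, this bound is quadratic. By combining two variable orders, they lower it to $O(|I|^{3/2})$ whenever $s$ contains a minus sign [11, Section 5].

These algorithms treat every atom as a separate relation. In a graph pattern, however, all atoms refer to the same relation. We write $G_s$ for the query obtained from $C_s$ by replacing every $X_i$ with one vertex set $X$ and every $R_i$ with one edge relation $R$. For instance, omitting unary atoms, the open triangle is

$$G_{++-}(x,y,z)\leftarrow R(x,y)\wedge R(y,z)\wedge\neg R(z,x).$$

A pattern may also allow several sign words. For a non-empty set $L\subseteq\{+,-\}^k$, let $C_L=\bigcup_{s\in L}C_s$. Every satisfiable Boolean combination of the $k$ binary atoms has this form.

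### 1.1 Our Contributions

This leads to the following question.

> *For which of the queries $G_s$ and $C_L$ can the preprocessing time be brought down to linear?*

Our main result is that **two sign words are always enough**. If $|L|\ge 2$, then $C_L$ has linear preprocessing and constant delay (Theorem 4.1). The words may differ in any number of positions, and these positions may be far apart. Since a word with both signs differs from its rotation, the same guarantee follows for $G_s$ whenever $s$ has both signs (Corollary 4.2).

The table summarizes the preprocessing bounds. Hypothesis (T) rules out $O(n^2)$-time triangle detection. Hypothesis (B) rules out truly subcubic combinatorial triangle detection. The earlier bounds for unions come from evaluating the members separately.

| Query | Earlier general bound | This paper |
|---|---|---|
| $G_s$, both signs occur | $O(\lvert I\rvert^{3/2})$ [11] | $O(\lvert I\rvert)$ |
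| $C_L$, $\lvert L\rvert\ge2$, $+^k\notin L$ | $O(\lvert I\rvert^{3/2})$ [11] | $O(\lvert I\rvert)$ |
| $C_L$, $\lvert L\rvert\ge2$, $+^k\in L$ | $\tilde O(\lvert I\rvert^{2-1/\lceil k/2\rceil})$ [1, 11] | $O(\lvert I\rvert)$ |
| $C_s$ with $s\ne+^k$, and $G_{-^k}$ | $O(\lvert I\rvert^{3/2})$ [11] | not linear under (T); exponent optimal for combinatorial algorithms under (B) |
| $C_{+^k}$ and $G_{+^k}$ | $\tilde O(\lvert I\rvert^{2-1/\lceil k/2\rceil})$ [1] | not linear under (T) |

Under (T), this answers the question completely. The speedup does not extend to counting or factorization. For every $s$, counting the answers of $G_s$ is as hard as triangle detection (Theorem 5.1), and circuits representing them need size $\Omega(|I|^{3/2}/\log^3|I|)$ in the worst case (Theorem 5.3). The lower bounds use standard techniques. The main new ingredient is the algorithm, which lets the answers of each sign word pay for the unsuccessful searches of the other.

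## 2 Preliminaries

**Model of Computation.** We use data complexity, so $k$ is constant. We write $N=|I|$ for the number of input tuples. The machine is a RAM with $O(\log N)$-bit words. As in [8, 9], tables indexed by constant-length tuples support constant-time lookup and insertion, which is deterministic given a polynomial address space. Memory may grow during enumeration.

By radix sorting, we may assume that the values are integers in $[O(N)]$ and that $R_i\subseteq X_i\times X_{i+1}$. We write $\oplus$ for symmetric difference.

**Enumeration Complexity.** An enumeration algorithm first preprocesses $I$ and then outputs each answer once, in any order. Its delay bounds the time before the first output, between outputs, and after the last output.

Consider an algorithm that reports exactly the answers, possibly with repetitions. We call it *paced* if there is a constant $c$ such that, at every moment, it has taken at most $c(N+h)$ steps, where $h$ is the number of distinct answers reported so far. The following is a form of the Cheater's Lemma of Carmeli and Kröll [8].

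**Lemma 2.1.** *A paced algorithm yields enumeration with $O(N)$ preprocessing and constant delay.*

*Proof.* Simulate the algorithm and append each answer to a queue when it is first reported. Before making the $j$-th output, advance the simulation to step $c(N+j)$. By then, the algorithm has either halted or reported at least $j$ distinct answers. ∎

**Hardness Hypotheses.** Only Section 5.1 uses the following hypotheses.

- **(T)** Triangles in $n$-vertex graphs cannot be detected in $O(n^2)$ time; see, e.g., [9].
- **(B)** For every $\varepsilon>0$, no combinatorial algorithm detects them in $O(n^{3-\varepsilon})$ time. This is equivalent to the Boolean matrix multiplication conjecture [20]. As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication.

## 3 Signed Paths, Differences, and Keys

We collect four tools here. Their proofs are in Appendix A.

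### 3.1 Signed Relations

Let $Y$ and $Z$ be sets of size $O(N)$. A *signed relation* $A\subseteq Y\times Z$ is given by a list of $O(N)$ pairs and a flag stating whether $A$ is this list or its complement. Signed relations are closed under complement and transposition.

A signed relation can be quadratically large, but its rows consist of few intervals. This observation also underlies the skip links of [11, 22].

**Lemma 3.1.** *Let $A\subseteq Y\times Z$ be a signed relation. Let $n=O(N)$, and let $\varphi:[n]\to Z$ be a map whose non-empty preimages $\varphi^{-1}(z)$ are intervals. In $O(N)$ time, we can write all the sets*
$$\{p\in[n] : (y,\varphi(p))\in A\},\qquad y\in Y,$$
*as sorted lists of maximal intervals. There are $O(N)$ intervals in total.*

The next lemma applies the mismatch-jumping technique of Landau and Vishkin [16].

**Lemma 3.2.** *Suppose $O(N)$ subsets of $[n]$, $n=O(N)$, are given as sorted lists of maximal intervals, with $O(N)$ intervals in total. After $O(N)$ preprocessing, for any two of them, $S$ and $S'$, we can list $S\oplus S'$ in time $O(1+|S\oplus S'|)$.*

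### 3.2 Signed Paths

Given layers $Y_1,\dots,Y_\ell$ of size $O(N)$, for a constant $\ell\ge1$, and signed relations $A_i\subseteq Y_i\times Y_{i+1}$, the corresponding *signed path* is

$$U=\{(y_1,\dots,y_\ell)\in Y_1\times\dots\times Y_\ell : (y_i,y_{i+1})\in A_i\text{ for all }i<\ell\}.$$

We never materialize $U$. We call its elements *paths*, and write $\mathrm{first}(u)$ and $\mathrm{last}(u)$ for the ends of a path $u$.

A *comparison* is a condition $f(y_p)>g(y_q)$ or $f(y_p)<g(y_q)$, where $p\le q$ and $f,g$ are tables of integers in $[O(N)]$. It *spans* the relations $A_p,\dots,A_{q-1}$. The next lemma is a signed version of a special case of the results of Wang and Yi [21].

**Lemma 3.3.** *Consider a signed path with a constant number of comparisons, no two of which span the same $A_i$. After $O(N)$ preprocessing, we can enumerate with constant delay the paths that satisfy the comparisons. We can also enumerate with constant delay those that end in any given value.*

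### 3.3 Comparing Sets of Paths

Let $U$ be a signed path with first layer $Z$ and last layer $W$. Let $A\subseteq Y\times Z$ and $B\subseteq W\times Y'$ be signed relations. For $a\in Y$ and $b\in Y'$, define

$$
\alpha(a)=\{u\in U:(a,\mathrm{first}(u))\in A\},\qquad
\beta(b)=\{u\in U:(\mathrm{last}(u),b)\in B\}.
\tag{1}
$$

These sets can be much larger than the input. Nevertheless, one integer per set suffices to compare them.

**Lemma 3.4.** *In $O(N)$ time, we can compute keys $f(a),g(b)\in[O(N)]$ such that, for all $a\in Y$ and $b\in Y'$:*

1. *$f(a)=g(b)$ if and only if $\alpha(a)=\beta(b)$;*
2. *if $f(a)>g(b)$, then $|\alpha(a)|\ge|\beta(b)|$;*
3. *if $f(a)<g(b)$, then $|\alpha(a)|\le|\beta(b)|$.*

## 4 Enumerating Unions of Signed Cycles

This section establishes our main theorem.

**Theorem 4.1.** *Fix $k\ge3$ and $L\subseteq\{+,-\}^k$ with $|L|\ge2$. In the model of Section 2, a deterministic algorithm enumerates $C_L(I)$ with constant delay after $O(|I|)$ preprocessing.*

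**Corollary 4.2.** *If $s$ contains both signs, then the same holds for $G_s(I)$.*

*Proof.* Define $s'_i=s_{i+1}$, with indices modulo $k$. Then $s'\ne s$. Enumerate $C_s\cup C_{s'}$ on the instance with $X_i=X$ and $R_i=R$ for all $i$. Report the answers of $C_s$ unchanged, and report an answer $(v_1,\dots,v_k)$ of $C_{s'}$ as $(v_k,v_1,\dots,v_{k-1})$. This reports exactly the answers of $G_s$, each twice, so the algorithm is paced. ∎

**Intuition.** Consider the open triangle $G_{++-}$. An edge $(x,y)$ is completed by the vertices in $\mathrm{Out}(y)\setminus\mathrm{In}(x)$. We do not know how to list this difference quickly, but Lemma 3.2 lists the *symmetric* difference. The extra work is useful: for every $z\in\mathrm{In}(x)\setminus\mathrm{Out}(y)$, the tuple $(z,x,y)$ is another answer.

Two difficulties arise in general. First, the sign words may differ in many positions, so the unwanted side of a symmetric difference need not give answers. We therefore begin where the wanted side is the larger one, and later use these answers to pay for the rest. Second, the positions may be far apart, so the two sets consist of paths and are too large for Lemma 3.2. We handle this by computing many differences together.

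### 4.1 Arcs, Links, and Bridges

By Lemma 2.1, it suffices to give a paced algorithm for $L=\{s,s'\}$ with $s\neq s'$. Indeed, a larger $L$ is a union of constantly many pairs, and running their paced algorithms consecutively is again paced.

Suppose $s$ and $s'$ differ in $r$ positions. Deleting these $r$ atoms cuts the cycle into $r$ *arcs*, each containing at least one variable. The two queries agree on the arcs, which define signed paths $U_1,\dots,U_r$ in cyclic order. If $r=1$, the union is just $U_1$ and Lemma 3.3 applies. From now on, assume $r\ge2$, and read arc indices modulo $r$.

A tuple $(u_1,\dots,u_r)\in U_1\times\dots\times U_r$ assigns all variables. Its *link* $j$ is the pair $(\mathrm{last}(u_j),\mathrm{first}(u_{j+1}))$. The link is *red* if it satisfies the corresponding literal of $C_s$. Otherwise it satisfies the opposite literal, which belongs to $C_{s'}$, and we call it *blue*. Thus the answers are the tuples whose links all have the same color.

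We call the arcs $U_2,U_4,\dots,U_{2\lfloor r/2\rfloor}$ *bridges*. Bridge $j$ is incident to links $j-1$ and $j$. Every link is incident to exactly one bridge, except for link $r$ when $r$ is odd.

A *frame* $F$ is a choice of $u_j\in U_j$ for every odd $j\in[r]$. It determines the *ports* $a=\mathrm{last}(u_{j-1})$ and $b=\mathrm{first}(u_{j+1})$ of each bridge $j$.

For bridge $j$, use definition (1) with $U=U_j$. Let $A$ consist of the *red* pairs of link $j-1$, and let $B$ consist of the *blue* pairs of link $j$. The choices of $u_j$ that make both links red, or both blue, are then

$$\mathrm{Red}_j=\alpha(a)\setminus\beta(b),\qquad \mathrm{Blue}_j=\beta(b)\setminus\alpha(a).$$

These sets depend only on the ports. When a frame is given, we write $\mathrm{Red}_j(F)$ and $\mathrm{Blue}_j(F)$.

Let $f_j,g_j$ be the keys from Lemma 3.4. The bridge *leans red* if $f_j(a)>g_j(b)$ and *leans blue* if $f_j(a)<g_j(b)$. If it does not lean, both sets are empty. If it leans, at least one is non-empty. Since $|\mathrm{Red}_j|-|\mathrm{Blue}_j|=|\alpha(a)|-|\beta(b)|$, we obtain

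$$
\begin{aligned}
\text{bridge $j$ leans red}&\;\Longrightarrow\;|\mathrm{Red}_j|\ge\max\{1,|\mathrm{Blue}_j|\},\\
\text{bridge $j$ leans blue}&\;\Longrightarrow\;|\mathrm{Blue}_j|\ge\max\{1,|\mathrm{Red}_j|\}.
\end{aligned}
\tag{2}
$$

In an answer, every bridge leans. We call the answer *easy* if some bridge leans to the answer's color. Otherwise all bridges lean to the opposite color, and the answer is *hard*.

### 4.2 Crossing a Bridge

The following lemma lists both sets for a whole batch of ports. Bounding its total time would not suffice, because a long initial run of unwanted paths would destroy constant delay. We therefore also control the order of the output.

**Lemma 4.3.** *In the setting of (1), let $(a_1,b_1),\dots,(a_M,b_M)$ be $M\le N$ pairs, not necessarily distinct, with $|\alpha(a_i)|\ge|\beta(b_i)|$ for every $i$. Call $(i,u)$ a* hit *if $u\in\alpha(a_i)\setminus\beta(b_i)$, and a* miss *if $u\in\beta(b_i)\setminus\alpha(a_i)$. We can list all hits and misses, each once, so that at every moment the elapsed time is $O(N+h)$, where $h$ is the number of hits listed so far.*

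*Proof.* Renumber the pairs so that equal values $a_i$ are consecutive. We first exchange the roles of the indices and the paths. For $z\in Z$ and $w\in W$, let

$$\alpha^*(z)=\{i:(a_i,z)\in A\},\qquad \beta^*(w)=\{i:(w,b_i)\in B\}.$$

For a path $u$ with ends $z$ and $w$, the indices that form a hit or a miss with $u$ are

$$D(u)=\alpha^*(z)\oplus\beta^*(w).$$

The number of hits minus the number of misses on $u$ is $|\alpha^*(z)|-|\beta^*(w)|$. We call this the *surplus* of $u$.

The triples $(a_i,i,b_i)$ form a signed path with three layers. Apply Lemma 3.4 to this path and the transposes of $A$ and $B$. We get keys $f^*$ on $Z$ and $g^*$ on $W$ that compare $\alpha^*(z)$ with $\beta^*(w)$. Define

$$U^{>}=\{u\in U:f^*(\mathrm{first}(u))>g^*(\mathrm{last}(u))\},$$

and define $U^{<}$ with the opposite strict inequality. These two sets partition the paths with $D(u)\ne\emptyset$. Surpluses are non-negative on $U^>$ and non-positive on $U^<$.

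We process $U^>$ in a first round and $U^<$ in a second. In each round, Lemma 3.3 lets us enumerate the round's paths that end in a given $w$. The first such path, if it exists, is the *seed* of $w$. A round has two steps.

*Step 1: the seeds.* Number the seeds $u^1,\dots,u^n$ in order of their first values, where $n\le|W|$. Put

$$S_a=\{p:u^p\in\alpha(a)\},\qquad S'_b=\{p:u^p\in\beta(b)\}.$$

The map $p\mapsto\mathrm{first}(u^p)$ has interval preimages, and the map $p\mapsto\mathrm{last}(u^p)$ is injective. Hence Lemma 3.1 gives all these sets, and their sizes, in $O(N)$ time.

For each $i$, use Lemma 3.2 to list $S_{a_i}\oplus S'_{b_i}$. Process the indices with $|S_{a_i}|\ge|S'_{b_i}|$ before the others. This lists all hits and misses on seeds. While doing so, store $D(u)$ for each seed $u$.

*Step 2: the remaining paths.* The map $i\mapsto a_i$ has interval preimages, so Lemmas 3.1 and 3.2 apply to the sets $\alpha^*(z)$. For each $w$, run through the round's paths that end in $w$, starting from the seed. Consecutive paths $u,u'$ share their last value, so

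$$D(u)\oplus D(u')=\alpha^*(\mathrm{first}(u))\oplus\alpha^*(\mathrm{first}(u')).$$

Keep $D(u)$ in a doubly linked list, with an array of pointers indexed by $[M]$. List the right-hand side by Lemma 3.2 and toggle its elements to obtain $D(u')$. Then list the pairs $(i,u')$ with $i\in D(u')$. Both sets are non-empty, so this costs $O(|D(u)|+|D(u')|)$. Two table lookups tell whether a listed pair is a hit or a miss.

*Elapsed time.* Call the work for one index in Step 1, or for one path in Step 2, a *block*. A block takes $O(N)$ time. Between blocks, the elapsed time is $O(N)$ plus a constant for each pair listed. Let $\sigma$ be the number of hits minus the number of misses listed so far. It remains to prove that $\sigma\ge0$ between blocks.

First consider the beginning or end of Step 1, or a moment between blocks of Step 2. The listed pairs are then exactly the hits and misses on some set of paths, and $\sigma$ is the total surplus of that set. In the first round, the set is contained in $U^>$, so $\sigma\ge0$. In the second round, all unprocessed paths have non-positive surplus. Therefore $\sigma$ is at least its final value, which is

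$$\sum_{i=1}^M\bigl(|\alpha(a_i)|-|\beta(b_i)|\bigr)\ge0.$$

Within Step 1, block $i$ changes $\sigma$ by $|S_{a_i}|-|S'_{b_i}|$. By our ordering, $\sigma$ is first non-decreasing and then non-increasing from block to block. It is non-negative at both ends of the step, and hence between all its blocks. ∎

The lemma applies directly to ports that lean red. For ports that lean blue, we replace $A$ and $B$ by their complements, which exchanges hits and misses.

### 4.3 The Algorithm

For a color $c$ and a bridge $j$, a *$(c,j)$-context* is a choice of paths on all arcs other than $j$ such that bridge $j$ leans to $c$ and every link not incident to it has color $c$.

When $r$ is odd, a *$c$-candidate* is a tuple in $U_1\times\dots\times U_r$ whose links $1,\dots,r-1$ have color $c$ and whose bridges all lean to the opposite color.

**Algorithm 1: Union of two signed cycles**

```text
Compute the keys of every bridge.

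Phase 1 (easy answers). For each color c and each bridge j:
    Enumerate the (c,j)-contexts in batches of N (the last may be smaller).
    Apply Lemma 4.3 to the ports of each batch.
    For each hit, report and store the context extended by the hit's path.

Phase 2 (hard answers). For each color c, with opposite color c':
    If r is even:
        Collect the distinct frames of stored answers of color c'
            in which every bridge leans to c'.
        For each batch of N frames (the last may be smaller):
            Apply Lemma 4.3 at every bridge, storing the misses by frame.
            For each frame, report all its extensions by one miss per bridge.
    If r is odd:
        Enumerate the c-candidates.
        Report those whose link r has color c.
```

### 4.4 A Complete Example

Take $s=+++$ and $s'=---$. Then $r=3$, and the only bridge is the variable $x_2$. Let $X_1=\{a_1,a_2\}$, $X_2=\{1,2,3\}$, $X_3=\{b_1,b_2\}$, and

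$$
\begin{aligned}
R_1&=\{(a_1,1),(a_2,1),(a_2,2)\},\\
R_2&=\{(1,b_1),(2,b_2),(3,b_2)\},\\
R_3&=\{(b_1,a_2),(b_2,a_2)\}.
\end{aligned}
$$

Here $\alpha(a_1)=\beta(b_2)=\{1\}$, $\alpha(a_2)=\{1,2\}$, and $\beta(b_1)=\{2,3\}$. We may give these three sets the keys $1$, $2$, and $3$, respectively.

| Frame | Red | Blue | Leans | Link 3 |
|---|---|---|---|---|
| $(a_1,b_1)$ | $\{1\}$ | $\{2,3\}$ | blue | blue |
| $(a_1,b_2)$ | $\emptyset$ | $\emptyset$ | neither | blue |
| $(a_2,b_1)$ | $\{1\}$ | $\{3\}$ | blue | red |
| $(a_2,b_2)$ | $\{2\}$ | $\emptyset$ | red | red |

Phase 1 reports the red answer $(a_2,2,b_2)$ and the blue answers $(a_1,2,b_1)$ and $(a_1,3,b_1)$.

Phase 2 finds two red candidates and no blue ones. The candidate $(a_2,1,b_1)$ is a hard answer. The candidate $(a_1,1,b_1)$ is discarded, and the blue answers with the same frame pay for it.

### 4.5 Algorithm Analysis

**Easy Answers.** We first show that Phase 1 pays for itself.

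**Lemma 4.4.** *Phase 1 reports exactly the easy answers and is paced.*

*Proof.* Fix $c$ and $j$. The variables outside bridge $j$, with all links among them required to have color $c$, form a signed path from port $b$ around the cycle to port $a$. The leaning condition is one comparison between its ends. By Lemma 3.3, we can therefore enumerate the contexts with constant delay after $O(N)$ preprocessing.

Their hits correspond bijectively to the answers of color $c$ in which bridge $j$ leans to $c$. Hence Phase 1 reports exactly the easy answers, each at most $\lfloor r/2\rfloor$ times.

Collecting a batch takes $O(N)$ time. By Lemma 4.3, the time spent on the batch is, at every moment, $O(N)$ plus a constant per report. By (2), every context has a hit. A full batch thus gives at least $N$ reports, which pay for the $O(N)$ overhead of the next batch. There are only constantly many choices of $(c,j)$, so the phase is paced. ∎

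**Hard Answers.** Let $e$ be the number of easy answers.

**Lemma 4.5.** *Phase 2 reports exactly the hard answers, each once. At every moment, it has taken time $O(N+e+h)$, where $h$ is the number of hard answers reported so far.*

*Proof.* By symmetry, let $c$ be red. Call a frame *blue-leaning* if all its bridges lean blue. A red answer is hard exactly when its frame is blue-leaning. For such a frame, (2) gives

$$
\prod_j|\mathrm{Red}_j(F)|\le\prod_j|\mathrm{Blue}_j(F)|,
\tag{3}
$$

where the products range over the bridges. Every factor on the right is at least one.

*Suppose $r$ is even.* Every link is incident to a bridge. A blue-leaning frame $F$ therefore has exactly $\prod_j|\mathrm{Blue}_j(F)|\ge1$ blue answers, all of them easy. Scanning the stored answers finds all these frames in $O(e)$ time, and

$$
\sum_{F\text{ blue-leaning}}\ \prod_j|\mathrm{Blue}_j(F)|\le e.
\tag{4}
$$

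In particular, there are at most $e$ frames and at most $1+e/N$ batches. At bridge $j$, the hits of $F$ are $\mathrm{Blue}_j(F)$ and its misses are $\mathrm{Red}_j(F)$. By (4), there are at most $e$ hits at this bridge in total. All calls to Lemma 4.3 thus take $O(N+e)$ time.

The Cartesian product of the sets $\mathrm{Red}_j(F)$ gives exactly the red answers with frame $F$. We skip $F$ if one of these sets is empty. By (3) and (4), reporting the products takes $O(e)$ time.

*Suppose $r$ is odd.* Without link $r$, the cycle becomes a signed path. The red candidates are its paths that satisfy one comparison per bridge. The comparison of bridge $j$ spans only that bridge and its two links, so different comparisons span disjoint sets of atoms. Lemma 3.3 enumerates the candidates with constant delay after $O(N)$ preprocessing.

The candidates whose link $r$ is red are exactly the hard red answers. It remains to count the others. The color of link $r$ depends only on the frame. If $F$ is blue-leaning and its link $r$ is blue, then $F$ has $\prod_j|\mathrm{Red}_j(F)|$ discarded candidates. It also has $\prod_j|\mathrm{Blue}_j(F)|$ easy blue answers. By (3), at most $e$ candidates are discarded in total. ∎

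**Constant Delay.** We can now combine the two phases.

*Proof of Theorem 4.1.* The keys take $O(N)$ time by Lemma 3.4. By Lemmas 4.4 and 4.5, Algorithm 1 reports exactly the answers. Phase 1 is paced and reports $e$ distinct answers before Phase 2 begins. These pay for the term $e$ in Lemma 4.5. The whole algorithm is therefore paced, and Lemma 2.1 applies. ∎

## 5 Limits of the Improvement

Both lower bounds use one encoding. Let $H$ be a simple graph on $[n]$, and let $V_1,\dots,V_k$ be disjoint copies of $[n]$. Define $E_i\subseteq V_i\times V_{i+1}$ to be the adjacency relation of $H$ for $i\in\{1,2,k\}$, and the identity for $3\le i<k$.

The instance $I_s(H)$ has $X_i=V_i$. It has $R_i=E_i$ if $s_i=+$, and $R_i=(V_i\times V_{i+1})\setminus E_i$ otherwise. It can be built in $O(n^2)$ time, and the answers of $C_s$ correspond to the ordered triangles of $H$.

### 5.1 The Remaining Queries

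**Theorem 5.1.** *Fix $k\ge3$ and $\gamma\ge1$. Triangles can be detected in $O(n^{2\gamma})$ time, through a combinatorial reduction, if any of the following can be done in $O(|I|^\gamma)$ time:*

1. *deciding whether $C_s(I)$ is empty, for some $s$;*
2. *deciding whether $G_s(I)$ is empty, for $s=+^k$ or $s=-^k$;*
3. *computing $|G_s(I)|$, for some $s$.*

*Proof.* For item 1, use $I_s(H)$.

For item 2, let $X=\bigcup_iV_i$ and $E=\bigcup_iE_i$. Take $R=E$ for $s=+^k$, and $R=X^2\setminus E$ for $s=-^k$. The answers are the closed directed walks of length $k$ in $E$. Such a walk visits every layer once, so it exists exactly when $H$ has a triangle.

For item 3, let $\rho_i$ be the indicator of $R(x_i,x_{i+1})$. Then

$$|G_s(I)|=\sum_{\mathbf x\in X^k}\ \prod_{i:\,s_i=+}\rho_i\prod_{i:\,s_i=-}(1-\rho_i).$$

After expansion, the monomial containing all $k$ indicators contributes $\pm|G_{+^k}(I)|$. Every other monomial counts the answers of a product of positive paths, which takes linear time by dynamic programming. We can thus recover $|G_{+^k}(I)|$ and apply item 2. ∎

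Together with Theorem 4.1 and Corollary 4.2, this gives the classification.

**Corollary 5.2.** *Fix $k\ge3$ and assume (T). For non-empty $L$, the query $C_L$ has linear preprocessing and constant delay if and only if $|L|\ge2$. The query $G_s$ has them if and only if $s$ contains both signs.*

*Assuming (B), no combinatorial algorithm achieves constant delay after $O(|I|^{3/2-\varepsilon})$ preprocessing, for any $\varepsilon>0$, on any of the remaining queries in these two families.*

We do not claim that $3/2$ is optimal for unrestricted algorithms. Using algebraic methods, Bringmann and Gorbachev [6] enumerate the triangles of an $m$-edge graph with polylogarithmic delay after $O(m^{1.49992})$ preprocessing.

### 5.2 Factorized Representations

Many enumeration algorithms first build a *$\{\cup,\times\}$-circuit* for the answers [7, 18]. Each input of such a circuit assigns one value to one variable. A union gate combines two relations over the same variables, and a product gate combines two relations over disjoint variables. The size is the number of gates. We require neither disjoint unions nor any variable order.

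Corollary 4.2 cannot be obtained in this way. We show this by reducing to a circuit for triangles and using random graphs without large bicliques. Lower bounds of this type for positive joins are known [3, 19]. We include a short argument for the case we need.

**Theorem 5.3.** *For every $k\ge3$ and $s\in\{+,-\}^k$, there are arbitrarily large instances $I$ on which every $\{\cup,\times\}$-circuit for $G_s(I)$ has size $\Omega(|I|^{3/2}/\log^3|I|)$.*

*Proof.* Let $\lambda=\lceil3\log_2n\rceil$. A uniformly random graph on $[n]$ has $\Omega(n^3)$ triangles with high probability. It contains $K_{\lambda,\lambda}$ with probability at most $n^{2\lambda}2^{-\lambda^2}=o(1)$. Fix a graph $H$ with $\Omega(n^3)$ triangles and no $K_{\lambda,\lambda}$. From $I_s(H)$, form $I$ by taking $X=\bigcup_iV_i$ and $R=\bigcup_iR_i$. Then $|I|=\Theta(n^2)$.

Take a circuit for $G_s(I)$. Replace each input that assigns $x_i$ a value outside $V_i$ by the empty relation. Then project every gate onto its variables among $x_1,x_2,x_3$. These operations commute with unions and with products over disjoint variables. The circuit now computes the set $T$ of ordered triangles of $H$.

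Let $\mathrm{rel}(v)$ be the relation at gate $v$. Let $\mathrm{ext}(v)$ be the set of assignments $\tau$ to the remaining variables such that $\mathrm{rel}(v)\times\{\tau\}\subseteq T$. Call $v$ *wide* if some variable takes at least $\lambda$ values in $\mathrm{rel}(v)$. In that case, each remaining variable takes fewer than $\lambda$ values in $\mathrm{ext}(v)$, since $H$ has no $K_{\lambda,\lambda}$. For large $n$, the output is wide. No input is wide.

Fix $t\in T$. Descend from the output, maintaining that the current gate $v$ is wide and that $t\in\mathrm{rel}(v)\times\mathrm{ext}(v)$. A wide product gate has a wide child, and moving to it preserves the invariant. At a union gate, choose a child $v'$ containing the projection of $t$. If $v'$ is wide, move to it, which also preserves the invariant. Otherwise, stop.

The descent must stop at a union gate $v$, with $t\in\mathrm{rel}(v')\times\mathrm{ext}(v)$. Each of the three variables takes fewer than $\lambda$ values in this product. Hence at most $\lambda^3$ triangles stop at any one wire. The circuit has at least $|T|/\lambda^3$ wires, and therefore $\Omega(n^3/\log^3n)$ gates. ∎

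## 6 Related Work

**Conjunctive Queries with Negation.** Signed-acyclicity is due to Brault-Baron [4]. Zhao et al. [22] obtained linear preprocessing and constant delay for free-connex signed-acyclic queries. Capelli et al. [7] introduced $\mathsf{sfhow}$ to study direct access. The closest work is that of Frisk and Koutris [11], whose cycle bound we improve for unions and for single-relation cycles with both signs. Their enumeration phase only traverses a precomputed structure, whereas ours stores the answers it finds.

**Unions and Self-Joins.** Carmeli and Kröll [8] showed that a union of intractable conjunctive queries with projections can be tractable, because one member can supply tuples needed by another. Berkholz, Gerhardt, and Schweikardt [2], and later Carmeli and Segoufin [9], gave cyclic positive queries that become tractable through self-joins. The idea of using easy answers to pay for harder ones comes from this line of work.

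For positive queries, tractability requires an acyclic core under a hardness hypothesis [9]. Corollary 4.2 shows that the direct analogue with negation fails. Every endomorphism of $G_s$ is a rotation, so $G_s$ cannot be folded onto an acyclic query.

**Graph Patterns and Boolean Combinations.** For listing the $\mathrm{OUT}$ open triangles of a graph with $n$ vertices, $m$ edges, and arboricity $a$, the literature contains the bounds $O(m^{3/2}+\mathrm{OUT})$ [15] and $O(n+am+\mathrm{OUT})$ [13]. The simplest case of Corollary 4.2 gives $O(n+m+\mathrm{OUT})$, since $G_{++-}$ has only $2m$ degenerate answers on a simple undirected graph. Nakos, Ngo, and Panayi [17] beat the submodular-width bound for listing even cycles in an undirected graph.

Goodman [12] observed that vertex degrees determine the total number of monochromatic triangles in a two-colored complete graph. The identity behind (2) is a local cancellation of the same kind. A hardness criterion resembling ours, based on restrictions that single out one truth assignment, appears in the classification of $\exists^k\forall$ graph properties by Bringmann, Fischer, and Künnemann [5].

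## 7 Conclusion

The $O(|I|^{3/2})$ preprocessing bound for cycles with negation drops to linear for every union of at least two sign words, and for every directed single-relation cycle with both signs. Under (T), no other query in these families has linear preprocessing and constant delay.

It remains open whether the linear cases can be enumerated with only $O(|I|)$ memory. It would also be interesting to classify single-relation cycles with arbitrary edge orientations, and Boolean combinations of atoms on graphs other than cycles.

## A Missing Proofs from Section 3

**Proof of Lemma 3.1.** Compute the intervals $\varphi^{-1}(z)$ in one scan. Each listed pair $(y,z)$ contributes the interval $\varphi^{-1}(z)$, if it is non-empty, to row $y$. Radix sort these intervals by row and left endpoint, and merge adjacent intervals within each row. If $A$ is the complement of its list, replace each row by its gaps. This adds at most one interval per row. ∎

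**Proof of Lemma 3.2.** For $S\subseteq[n]$, let $\partial S$ be the set of $p\in[n+1]$ such that exactly one of $p-1$ and $p$ lies in $S$. The sorted list $\partial S$ is read off from the intervals of $S$, and conversely. Moreover,

$$\partial(S\oplus S')=\partial S\oplus\partial S',\qquad |\partial(S\oplus S')|\le2|S\oplus S'|.$$

Concatenate all boundary lists, ending each with its own terminator larger than $n+1$. For a string of length $O(N)$ over $[O(N)]$, deterministic linear preprocessing supports constant-time queries for the length of the longest common prefix of two suffixes. This uses a suffix tree [10] and lowest common ancestor queries [14].

To compare two different members of the family, merge their boundary lists. At each step, skip the longest common prefix of the unread parts. Stop if both pointers are at terminators. Otherwise, output the smaller current entry and advance its pointer. This lists $\partial S\oplus\partial S'$ in increasing order, in constant time per entry. Expanding the resulting intervals gives $S\oplus S'$. ∎

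**Proof of Lemma 3.3.** Comparisons with $p=q$ simply filter a layer. By reversing the order of the keys where necessary, assume that the others have the form $f(y_p)>g(y_q)$.

A *valid prefix* is a tuple $(y_1,\dots,y_i)$ that satisfies all relations and comparisons on these variables. A value is *alive* if it ends a valid prefix. Suppose $A_i$ is spanned by $f(y_p)>g(y_q)$. The *priority* of an alive $v\in Y_i$ is then the maximum of $f(y_p)$ over the valid prefixes ending in $v$. If no comparison spans $A_i$, the priority is zero.

We process the layers from left to right. In the first layer, all values are alive and their priorities are immediate. Given layer $i$, sort its alive values by decreasing priority. Lemma 3.1 gives, for every $v'\in Y_{i+1}$, its alive predecessors as a list of intervals in this order.

Let $v$ be the first such predecessor. Then $v'$ is alive exactly when $v$ exists and, if a comparison ends at $i+1$, the priority of $v$ exceeds $g(v')$. If one comparison spans both $A_i$ and $A_{i+1}$, then $v'$ inherits the priority of $v$. If a comparison starts at $i+1$, the priority of $v'$ is its key in that comparison. Each layer takes $O(N)$ time.

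We enumerate from right to left, starting at an alive value of $Y_\ell$. Having chosen $y_{i+1},\dots,y_\ell$, scan the alive predecessors of $y_{i+1}$ in order. If $f(y_p)>g(y_q)$ spans $A_i$, stop at the first predecessor whose priority is at most $g(y_q)$.

At most one comparison spans $A_i$. Hence the accepted predecessors are exactly those with which the current suffix extends to an answer. The search has constant depth and no dead ends, so its delay is constant. ∎

**Proof of Lemma 3.4.** We compute the sizes of the sets, identify the equal sets, and then combine this information.

*Sizes.* For every value, count the partial paths to it from the first layer, and the partial paths from it to the last layer. Lemma 3.1 and prefix sums do this in $O(N)$ time per layer. The counts are polynomial in $N$, so they occupy constantly many words. The same method gives all $|\alpha(a)|$ and $|\beta(b)|$. Delete from the layers the values that lie on no path of $U$.

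*Components.* Regard the layers as disjoint. Let $\Gamma$ be the undirected graph on the remaining values whose edges are the pairs in the relations defining $U$.

Although $\Gamma$ may be dense, we can find its components in linear time. Write each row as intervals in the next layer, and keep only the edge to the first element of each interval. Also join two consecutive values of a layer whenever some interval contains both. One sweep finds all these pairs. The resulting graph has $O(N)$ edges and the same components as $\Gamma$. Each component meets both $Z$ and $W$.

*Equality.* Call $a$ *closed* if $\{z\in Z:(a,z)\in A\}$ is the intersection of $Z$ with a union of components. The set of these components is the *signature* of $a$. Define the same notions for $b$ using $\{w\in W:(w,b)\in B\}$.

We claim that $\alpha(a)=\beta(b)$ exactly when $a$ and $b$ are closed and have the same signature. This condition is sufficient because every path lies in one component.

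Conversely, suppose that the sets are equal. If paths $u,u'$ share a value, splice the beginning of $u$ to the end of $u'$ to obtain a path $u''$. Then

$$u\in\alpha(a)\iff u''\in\alpha(a)\iff u''\in\beta(b)\iff u'\in\beta(b)\iff u'\in\alpha(a).$$

Every value and every edge of $\Gamma$ lies on a path. Membership in $\alpha(a)=\beta(b)$ is therefore constant over the paths in each component, which proves the claim.

*Keys.* Number the components, order $Z$ and $W$ by component, and apply Lemma 3.1 to $A$ and the transpose of $B$. A value is closed exactly when all its intervals begin and end at component borders. Its signature is then given by a list of maximal intervals of component numbers.

These lists have total length $O(N)$ and can be radix sorted as strings in $O(N)$ time. Give two closed values the same label exactly when their signatures agree, and give every other value a label of its own. Finally, rank the distinct pairs (set size, label) lexicographically, over all $a$ and $b$ together. The ranks satisfy the three required properties. ∎
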